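\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathscr{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the tightness theorem for robust affine control\\
of linear stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this note we give a short, self-contained proof of the main theorem of
Kotsalis and Lan on robust affine control. The theorem concerns a quadratic
inequality that must hold on a bounded intersection of $s$ ellipsoids or
elliptic cylinders centered at the origin. It replaces that inequality by a
convex system which is exact for $s=1$ and tight within the factor
$2\ln(s+1)+2\sqrt{\ln(s+1)}+1$ for $s>1$.

The original proof quotes the approximate $S$-lemma, which rests on
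semidefinite duality, randomized rounding and a deviation bound for random
quadratic forms. We use none of these. We maximize one smooth function without
constraints. The second derivative test supplies the multipliers, and the first
derivative test bounds their sum by the stated factor.
\end{abstract}

\section{Introduction}

We study the convex approximation that Kotsalis and Lan \cite{KL} use to design
affine policies for Markov jump linear systems with noise and set bounded
disturbances. After averaging, a quadratic performance specification becomes a
quadratic inequality that has to hold for every disturbance in a bounded
intersection of $s$ ellipsoids or elliptic cylinders centered at the origin.
Their main result, \cite[Theorem~1]{KL}, gives a convex sufficient condition for
this inequality and bounds its conservatism. Our purpose is to prove that
theorem, with its constant, by elementary calculus.

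The difficult part is the bound on conservatism, which \cite{KL} obtains from two
outside results. For $s=1$ it is the $S$-lemma \cite{Yak}, \cite{PT}. For $s>1$
it is the approximate $S$-lemma, which goes back to Nemirovski, Roos and Terlaky
\cite{NRT}, with a factor taken from Juditsky and Nemirovski \cite{JN}. The later
treatment of the control problem in \cite{KLN} also relies on \cite{JN}.

The established proofs of the approximate $S$-lemma are probabilistic, see
\cite{NRT}, \cite{JN} and \cite[Proposition~4.6]{JNbook}. Conic duality leads
from the multipliers to an optimal positive semidefinite matrix. This matrix is
factored so as to diagonalize the objective, and the factor is applied to a
vector of random signs. A deviation inequality for each constraint and a union
bound complete the argument. Hazan and Kale \cite{HK} give a short randomized
analysis, with a factor that also depends on the dimension. Rank-one
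decompositions avoid randomness, but the factors obtained from them in
\cite{Tseng} and \cite{HWX} have order $s$ and $\sqrt{s}$ respectively.

The earlier work closest to our method is that of Nesterov \cite{Nes}. He derives
a conic relaxation from second order optimality conditions on sections of
$\ell_p$ balls, and reports the factor $e\ln n$ for sections of the
$n$-dimensional cube, that is, for $n$ constraints of rank one. The idea of
extracting a certificate from a second order condition is thus already in
\cite{Nes}. Related arguments are used for low rank semidefinite programming
\cite{Mon}, and reading multipliers off a penalized problem is classical
\cite{McS}. What we add is an unconstrained penalty that obeys a differential
inequality tying the second order condition to the first order one. It treats
constraints of any rank and yields the factor of \cite{JN} directly. For $s=1$ we
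include a connectedness proof of Yuan's lemma \cite{Yuan}. We claim no novelty
for that case, or for the standard homogenization that precedes it.

Section~2 fixes notation, and Section~3 describes the problem and our
contributions. Section~4 contains the theorem and its complete proof, followed by
a discussion of the penalty. Section~5 works out an example and Section~6
concludes.

\section{Notation}

We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices, and
$A\succeq B$ ($A \succ B$) when $A-B$ is positive semidefinite (definite).
Inequalities between vectors are entrywise, and inequalities between quadratic
forms are pointwise. For $\zeta\in\R^n$ the column vector $(1,\zeta)\in\R^{n+1}$
is denoted by $\zeta_e$. A map $\mathcal{V}$ with symmetric matrix values is
\emph{matrix convex} if
$\mathcal{V}[\mu\chi+(1-\mu)\chi']\preceq\mu\mathcal{V}[\chi]+(1-\mu)\mathcal{V}[\chi']$
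for all $\chi,\chi'$ and all $\mu\in[0,1]$.

\section{Problem Statement}

\subsection{Uncertainty set description}

The vector $\zeta\in\R^n$ collects the set bounded disturbances and the
deterministic part of the initial state. It ranges over
\begin{equation}\label{set}
\D=\{\zeta\in\R^n:\ \zeta^\T Q_i\zeta\le1,\ i=1,\dots,s\},
\qquad Q_i\succeq0,\quad \sum_{i=1}^sQ_i\succ0 .
\end{equation}

\subsection{Performance specifications}

Let $\chi\in\R^d$ be the vector of policy parameters. We are given a vector
$\beta\in\R^{n_w}$, an affine map $\mathcal{M}:\R^d\to\R^{n_w\times(n+1)}$ and a
matrix convex map $\mathcal{V}:\R^d\to\mathbb{S}^{n+1}$. The specification at
level $\gamma\in\R$ is
\begin{equation}\label{spec}
J[\chi,\zeta]:=\zeta_e^\T\,\mathcal{V}[\chi]\,\zeta_e
+2\beta^\T\mathcal{M}[\chi]\,\zeta_e\ \le\ \gamma
\qquad\text{for all }\zeta\in\D .
\end{equation}
For policies affine in the purified outputs, averaged convex quadratic
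constraints on the state-control trajectory take this form, and so do convex
quadratic constraints on its mean \cite[Sections~4.1 and~4.2]{KL}. The dynamics
play no further role, either in \cite[Theorem~1]{KL} or here.

\subsection{Contributions}

We prove every assertion of \cite[Theorem~1]{KL} without quoting any form of the
$S$-lemma. For $s>1$ the tools are the two derivative tests at a maximum, the
Cauchy--Schwarz inequality and the bound $1-u\le e^{-u}$. No duality or
separation theorem, matrix factorization or probability is involved. The matrix
$\mathcal{V}[\chi]$ may be indefinite, and the slack $\epsilon>0$ in the original
statement is not needed. Proposition~\ref{prop} shows that another penalty in the
same proof gives the factor $2\ln s+\ln\ln s+O(1)$ as $s\to\infty$.

\section{Convex design}

For $X\in\mathbb{S}^{n+1}$ define $\delta[X]\in\mathbb{S}^n$,
$\phi[X,\chi]\in\R^n$ and $\psi[X,\chi]\in\R$ by the following identity in
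$\zeta$:
\[
\zeta_e^\T X\zeta_e+2\beta^\T\mathcal{M}[\chi]\zeta_e
=\zeta^\T\delta[X]\zeta+2\phi[X,\chi]^\T\zeta+\psi[X,\chi].
\]
These coefficients are affine in $(X,\chi)$. Their values at
$X=\mathcal{V}[\chi]$ are denoted by $\Delta[\chi]$, $\Phi[\chi]$ and
$\Psi[\chi]$, so that $\Psi[\chi]=J[\chi,0]$ is the nominal cost. For
$\xi=(\gamma,\lambda,X,\chi)$ with $\lambda\in\R^s$ put
\[
F[\xi]=\begin{bmatrix}
\gamma-\psi[X,\chi]-\sum_{i=1}^s\lambda_i & -\phi[X,\chi]^\T\\[3pt]
-\phi[X,\chi] & \sum_{i=1}^s\lambda_iQ_i-\delta[X]
\end{bmatrix}.
\]
The design constraints of \cite{KL} are
\begin{equation}\label{design}
F[\xi]\succeq0,\qquad\lambda\ge0,\qquad X\succeq\mathcal{V}[\chi].
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{KL}}]\label{main}
In the setting of Section~3, let $\Theta=1$ if $s=1$, and let
\[
\Theta=2\ln(s+1)+2\sqrt{\ln(s+1)}+1\qquad\text{if } s>1 .
\]
\begin{itemize}
\item[(i)] The solutions $\xi$ of \eqref{design} form a convex set.
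\item[(ii)] If $(\gamma,\chi)$ extends to a solution of \eqref{design}, then
\eqref{spec} holds.
\item[(iii)] If $(\gamma,\chi)$ has no such extension, then some $\zeta\in\D$
satisfies
\begin{equation}\label{violation}
J[\chi,\zeta]>\Psi[\chi]+\frac{\gamma-\Psi[\chi]}{\Theta}.
\end{equation}
\end{itemize}
\end{theorem}

The critical level $\gamma^-$ of \cite{KL} is the right side of
\eqref{violation} when $s=1$, and is that quantity minus an arbitrary
$\epsilon>0$ when $s>1$.

\begin{proof}
Part (i) holds because $F$ is affine and $\mathcal{V}$ is matrix convex. For
(ii), if $\xi$ solves \eqref{design} and $\zeta\in\D$, then
\[
\gamma-J[\chi,\zeta]=\zeta_e^\T F[\xi]\zeta_e
+\zeta_e^\T(X-\mathcal{V}[\chi])\zeta_e
+\sum_{i=1}^s\lambda_i(1-\zeta^\T Q_i\zeta)\ \ge\ 0 .
\]

For (iii), put $\omega=(\gamma-\Psi[\chi])/\Theta$ and suppose that
$J[\chi,\zeta]-\Psi[\chi]\le\omega$ on $\D$. Taking $\zeta=0$ gives
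$\omega\ge0$. We will construct an extension. For $x=(\tau,\zeta)\in\R^{n+1}$
consider the quadratic forms
\[
c(x)=\zeta^\T\Delta[\chi]\zeta+2\tau\,\Phi[\chi]^\T\zeta,\qquad
q_0(x)=\tau^2,\qquad q_i(x)=\zeta^\T Q_i\zeta\quad(1\le i\le s),
\]
and let $M(x)=\max_{0\le i\le s}q_i(x)$. By \eqref{set}, $M(x)$ is at least a
positive multiple of $\|x\|^2$. The function $c$ is affine in $\tau$, and
$c(\pm1,\zeta)=J[\chi,\pm\zeta]-\Psi[\chi]\le\omega$ for $\zeta\in\D$. Hence
$c(x)\le\omega$ whenever $M(x)\le1$, and by homogeneity $c\le\omega M$. It
suffices to find $\lambda_0,\dots,\lambda_s\ge0$ such that
\begin{equation}\label{goal}
c\le\sum_{i=0}^s\lambda_iq_i,\qquad\sum_{i=0}^s\lambda_i\le\Theta\omega ,
\end{equation}
since then $X=\mathcal{V}[\chi]$ and $\lambda=(\lambda_1,\dots,\lambda_s)$ give
\[
x^\T F[\xi]x=\Big(\Theta\omega-\sum_{i=0}^s\lambda_i\Big)\tau^2
+\Big(\sum_{i=0}^s\lambda_iq_i(x)-c(x)\Big)\ge0 .
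\]
If $\omega=0$, take all $\lambda_i=0$. Otherwise divide $c$ by $\omega$. In
proving \eqref{goal} we may thus assume that
\[
\omega=1,\qquad c\le M .
\]

\medskip\noindent\textbf{Case 1}, $s=1$.
Let $g_\mu=c-(1-\mu)q_0-\mu q_1$. For $i=0,1$ let $U_i$ be the set of
$\mu\in[0,1]$ such that $g_\mu(x)>0$ for some $x$ with $q_i(x)=M(x)$. Each $U_i$
is open in $[0,1]$, and $i\notin U_i$ because $c\le M$.

The two sets are disjoint. Indeed, suppose that $x_0$ and $x_1$ witness
$\mu\in U_0$ and $\mu\in U_1$. Change the sign of $x_1$ if necessary, so that the
symmetric bilinear form of $g_\mu$ is nonnegative at $(x_0,x_1)$. Then $g_\mu>0$
on the segment $[x_0,x_1]$. This segment contains a point where $q_0=q_1$, and
there $g_\mu=c-M\le0$, a contradiction.

Since $[0,1]$ is connected and equals neither $U_0$ nor $U_1$, some
$\mu\in[0,1]$ lies outside both. Then $g_\mu\le0$, which is \eqref{goal} with
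$(\lambda_0,\lambda_1)=(1-\mu,\mu)$.

\medskip\noindent\textbf{Case 2}, $s>1$.
Put $K=s+1$ and $m=\ln K+\sqrt{\ln K}$, so that $\Theta=2m+1$. Define smooth
functions $p$ and $P$ on $(-\frac14,\infty)$ by
\[
p(t)=\frac{e^{y^2}}{K}\quad\text{for } t=y^2+y,\ \ y>-\tfrac12,
\qquad\qquad P(t)=\int_0^tp(u)\,du .
\]
For $t\ge0$ we have $y\ge0$ and $p'(t)=\frac{2y}{2y+1}\,p(t)\ge0$. Moreover
$p(t)\to\infty$ as $t\to\infty$, and $p(t)>1$ for $t>m$. Since
$1-2y^2\le e^{-y^2}$,
\begin{equation}\label{ode}
p(t)+2tp'(t)-2tp(t)=\frac{(1-2y^2)\,e^{y^2}}{(2y+1)K}\le\frac1K
\qquad(t\ge0).
\end{equation}

The smooth function
\[
G(x)=c(x)-\sum_{i=0}^sP(q_i(x))
\]
is at most $M(x)-P(M(x))$, which tends to $-\infty$ as $\|x\|\to\infty$. So $G$
attains its maximum at some $z\in\R^{n+1}$. We claim that \eqref{goal} holds
with
\begin{equation}\label{mult}
\lambda_i=2t_i\,p(t_i)+\frac1K,\qquad\text{where } t_i=q_i(z).
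\end{equation}

The second derivative of $G$ at $z$ in any direction $h$ is nonpositive. Writing
$q_i(\cdot,\cdot)$ for the symmetric bilinear form of $q_i$, this is the first
inequality in
\begin{align*}
c(h)&\le\sum_{i=0}^s\Big(p(t_i)\,q_i(h)+2p'(t_i)\,q_i(z,h)^2\Big)\\
&\le\sum_{i=0}^s\big(p(t_i)+2t_ip'(t_i)\big)\,q_i(h)
\ \le\ \sum_{i=0}^s\lambda_iq_i(h).
\end{align*}
The second is the Cauchy--Schwarz inequality $q_i(z,h)^2\le t_i\,q_i(h)$, and the
third is \eqref{ode}.

The first derivative of $G$ at $z$ in the direction $z$ vanishes. If $t_j$ is the
largest of the $t_i$, this gives
\[
t_j\,p(t_j)\le\sum_{i=0}^st_i\,p(t_i)=c(z)\le M(z)=t_j .
\]
As $p(t)>1$ for $t>m$, it follows that $t_j\le m$. Therefore
\[
\sum_{i=0}^s\lambda_i=2c(z)+1\le2m+1=\Theta. \qedhere
\]
\end{proof}

\subsection{Choice of the penalty}

This subsection explains the choice of $p$ and is not needed for
Theorem~\ref{main}. The second derivative test asks for multipliers of size
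$p(t_i)+2t_ip'(t_i)$, while the first derivative test controls the sum of the
numbers $t_ip(t_i)$. Inequality \eqref{ode} converts one into the other at a cost
of $1/K$ per constraint. Subject to that inequality, $p$ should reach the value
$1$ as early as possible. The function used above reproduces the factor of
\cite{KL}, and asking for equality in \eqref{ode} gives the following refinement.

\begin{proposition}\label{prop}
Let $s>1$ and $K=s+1$, and let $m_*>0$ be the solution of
$\int_0^1e^{m_*(1-u^2)}\,du=K$. Theorem~\ref{main} remains true with $\Theta$
replaced by $\Theta_*=2m_*+1$. One has $\Theta_*\le\Theta$, and
$\Theta_*=2\ln K+\ln\ln K+O(1)$ as $K\to\infty$.
\end{proposition}

\begin{proof}
The function $p_*(t)=K^{-1}\int_0^1e^{t(1-u^2)}\,du$ is smooth, positive,
strictly increasing and unbounded, with $p_*(0)=1/K$ and $p_*(m_*)=1$. Also
\[
p_*(t)+2tp_*'(t)-2tp_*(t)
=\frac1K\int_0^1\frac{\partial}{\partial u}\Big(u\,e^{t(1-u^2)}\Big)\,du=\frac1K .
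\]
Hence the proof of Theorem~\ref{main} applies with $p_*,m_*,\Theta_*$ in place of
$p,m,\Theta$. By this identity and \eqref{ode}, the function
$\sqrt t\,e^{-t}(p_*(t)-p(t))$ is nondecreasing on $[0,\infty)$. It vanishes at
$0$, so $p_*(m)\ge p(m)=1$ and $m_*\le m$. Finally $p_*(t)\le e^t/K$ for
$t\ge0$, so $\ln K\le m_*\le m$. Taking logarithms in
\[
K=\frac{e^{m_*}}{\sqrt{m_*}}\int_0^{\sqrt{m_*}}e^{-v^2}\,dv
\]
now gives $m_*=\ln K+\frac12\ln\ln K+O(1)$.
\end{proof}

\section{Illustration, Box Uncertainty}

The multipliers \eqref{mult} can be computed by hand when the problem separates.
Let $s>1$, $q_i(x)=\zeta_i^2$ for $1\le i\le s$, and
$c(x)=\sum_{i=1}^sa_i\zeta_i^2$, where the $a_i$ are nonnegative and sum to $1$.
Thus $\D=[-1,1]^s$, and the maximum of $c$ over $\D$ is $1$. With $a_0=0$, each
$t_i$ maximizes $a_it-P(t)$ over $t\ge0$. Setting $\ell_i=\ln\max\{Ka_i,1\}$, we
obtain
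\[
t_i=\ell_i+\sqrt{\ell_i},\qquad
\sum_{i=0}^s\lambda_i=1+2\sum_{i=1}^sa_i\big(\ell_i+\sqrt{\ell_i}\big).
\]
For equal weights $a_i=1/s$ the sum tends to $1$ as $s\to\infty$. For $a_1=1$ it
equals $\Theta$, so the last estimate in Case~2 is attained. In both instances
the choice $\lambda_i=a_i$ has sum $1$. The multipliers \eqref{mult} therefore
certify feasibility of \eqref{design} but need not be the best ones.

\section{Summary and Outlook}

We have proved the main theorem of \cite{KL} from first principles. For $s>1$ its
tightness factor comes from one scalar differential inequality, applied at the
maximum of a penalized quadratic form. A natural next question is whether a
matrix version of \eqref{ode} gives an equally short treatment of the
spectratopic uncertainty sets considered in \cite{KLN}.

\end{document}
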